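# Exact Passive-Aggressive Training Can Be Fast-Forwarded, Relaxed Training Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

The Support Class Passive-Aggressive (SPA) algorithm [1] solves each multiclass update exactly, while the traditional Passive-Aggressive (PA) algorithm [2] keeps a single constraint. Both become batch learners when they are run repeatedly over the data, and both may need exponentially many passes to converge. We ask whether the classifier they produce can be found without making those passes. For SPA, SPA-I and SPA-II it can. On any data, we compute the weights after $N$ passes to relative accuracy $\varepsilon$ in time polynomial in the data size, $\log N$ and $1/\varepsilon$, and we approximate their limit in polynomial time as well. For PA, both tasks are PSPACE-hard at a constant accuracy, already for three separable classes. We also show that the dependence on $1/\varepsilon$ for SPA cannot be made polylogarithmic unless P = NP.

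## 1 Introduction

An online learner is often applied to a fixed training set by passing over it many times. Matsushima et al. [1] did this with their SPA algorithms, which update the true class against a whole set of *support classes*. They observed that SPA behaved more stably across passes than PA, which updates against one rival class.

A classifier obtained in this way is defined only by the process that produces it. On separable data the weights converge to a separator. This separator depends on the order of the examples and need not be the maximum-margin one [3]. Linear programming finds *some* separator in polynomial time, but it does not tell us which one training selects. Running the training is not a polynomial-time method: the two inputs $(1,\gamma)$ and $(-1,\gamma)$ with the same label already require $\Omega(\gamma^{-2})$ passes, which is exponential in their bit length.

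It is therefore natural to ask whether training can be *fast-forwarded*. One would expect not, since online gradient descent can simulate any polynomial-space computation [4]. SPA looks harder still, because it chooses among exponentially many support sets in every round. We show that it is the relaxation that makes the problem hard.

Our results are the following.

- We approximate the result of $N$ passes of SPA, SPA-I or SPA-II in time polynomial in $\log N$. We also approximate the limit of training in polynomial time. No margin or separability assumption is needed.
- We prove that both tasks are PSPACE-hard for PA with three classes. The answer is encoded in one prediction of the converged classifier, and it survives a constant relative perturbation of the weights.
- We prove that exponentially high accuracy is NP-hard for SPA.

Sec. 2 fixes the notation. Sec. 3 derives the fast-forward algorithm, and Sec. 4 bounds its error. Sec. 5 proves the two hardness results. We discuss earlier work in Sec. 6 and conclude in Sec. 7.

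## 2 Exact and Relaxed Passive-Aggressive Training

The data are a list $(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)$ with nonzero $\mathbf x_i\in\mathbb Q^D$ and $y_i\in\{1,\dots,K\}$. A classifier is a $K\times D$ matrix $W$ with rows $\mathbf w_u$, and it predicts the class with the largest score $\mathbf w_u\cdot\mathbf x$. Norms and inner products of matrices are Frobenius. The loss on example $i$ is

$$\ell_i(W)=\max_{v\ne y_i}\big[1-(\mathbf w_{y_i}-\mathbf w_v)\cdot\mathbf x_i\big]_+ .$$

A *separator* is a matrix with zero loss on every example.

The exact algorithms replace $W$ by

$$P_iW=\arg\min_{W'}\ \tfrac12\|W'-W\|^2+f_i(W'). \tag{2.1}$$

For SPA, $f_i$ is $0$ where $\ell_i=0$ and $+\infty$ elsewhere. For SPA-I it is $C\ell_i$, and for SPA-II it is $C\ell_i^2$, with a rational $C>0$. In each case $f_i$ is convex, $W-P_iW$ is a subgradient of $f_i$ at $P_iW$, and $P_i$ is nonexpansive.

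We recall the form of the solution from [1]. There are stepsizes $\tau_v\ge0$ such that $\mathbf w_v$ decreases by $\tau_v\mathbf x_i$ and $\mathbf w_{y_i}$ increases by $\sum_v\tau_v\mathbf x_i$. The support classes, those with $\tau_v>0$, are found by sorting, and their margins after the update are at most 1. Once we know the support set, and for SPA-I whether $\sum_v\tau_v=C$, the update is an affine map whose coefficients have polynomial bit length. Hence any polynomial number of updates can be carried out exactly in polynomial time.

The relaxed algorithm PA picks a *rival* $v\ne y_i$ of highest score and sets

$$\mathbf w_{y_i}\leftarrow\mathbf w_{y_i}+\tau\mathbf x_i,\qquad \mathbf w_v\leftarrow\mathbf w_v-\tau\mathbf x_i,\qquad \tau=\frac{\ell_i(W)}{2\|\mathbf x_i\|^2}. \tag{2.2}$$

This is the projection onto a halfspace that contains every separator. The squared distance to any separator therefore falls by at least the squared length of the step. On separable data it follows that the losses tend to zero and the weights converge.

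For any of these algorithms, $W_k$ denotes the weights after $k$ passes in the given order, starting from $W_0=0$. We measure errors relative to

$$\rho_N=\sup_{k\le N}\|W_k\|,$$

and we write $W_\infty=\lim_k W_k$. A matrix within $\varepsilon\rho_N$ of $W_N$ predicts the same class on every $\mathbf x$ whose top score leads by more than $\sqrt2\,\varepsilon\rho_N\|\mathbf x\|$. The *data size* is $K$ plus the bit length of the list and of $C$.

## 3 Fast-Forward Algorithm for the Exact Update

Let $T=P_n\circ\cdots\circ P_1$ be one pass of an exact algorithm. For $\lambda>0$, define the *implicit step* $J_\lambda W$ as the solution $Z$ of

$$Z=\frac{W+\lambda TZ}{1+\lambda}. \tag{3.3}$$

The right side is a contraction in $Z$, so the solution exists and is unique. Since $T$ is nonexpansive, Eq. (3.3) also shows that $J_\lambda$ is nonexpansive and that $\|J_\lambda W-W\|\le\lambda\|TW-W\|$.

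We will use one implicit step in place of $\lambda$ passes. This raises two issues: the error of the replacement, and its cost when $\lambda$ is exponentially large.

### 3.1 Replacing passes by implicit steps

The first lemma adapts the double induction of Crandall and Liggett [5].

**LEMMA 3.1.** *For integers $i,t\ge0$,*

$$\|J_\lambda^iW-T^tW\|^2\le G(i,t)\,\|TW-W\|^2,\qquad G(i,t)=(t-i\lambda)^2+i\lambda(1+\lambda).$$

*Proof.* Put $a(i,t)=\|J_\lambda^iW-T^tW\|$ and $s=\|TW-W\|$. Then $a(0,t)\le ts$ and $a(i,0)\le i\lambda s$, which covers the boundary cases. For $i,t\ge1$, Eq. (3.3), convexity of the squared norm and nonexpansiveness of $T$ give

$$(1+\lambda)\,a(i,t)^2\le a(i-1,t)^2+\lambda\,a(i,t-1)^2 .$$

Expanding the squares shows that $(1+\lambda)G(i,t)=G(i-1,t)+\lambda G(i,t-1)$. The claim follows by induction on $i+t$. ∎

### 3.2 Computing an implicit step

Iterating Eq. (3.3) would cost about $\lambda$ passes and save nothing. We use cutting planes instead, as was done for contractions in [6].

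We need the following form of the ellipsoid method [7, Theorem 3.2.1]. Suppose an unknown ball of radius $r$ lies in a known ball of radius $R$. Suppose a polynomial-time routine either accepts a rational query point or returns a halfspace that has the point on its boundary and contains the unknown ball. Then an accepted point can be found in time polynomial in the input length, the dimension and $\log(R/r)$.

**LEMMA 3.2.** *Given rational $W$, $\lambda>0$ and $\delta>0$, a matrix within $\delta$ of $J_\lambda W$ can be computed in time polynomial in the data size and the bit lengths of $W,\lambda,\delta$.*

*Proof.* Let $Z^*=J_\lambda W$ and $F(Z)=Z-W+\lambda(Z-TZ)$. Evaluating $F$ takes one pass. Since $F(Z^*)=0$ and $T$ is nonexpansive,

$$\langle F(Z),Z-Z^*\rangle\ge\|Z-Z^*\|^2,\qquad \|F(Z)\|\le(1+2\lambda)\|Z-Z^*\|.$$

The first inequality gives $\|Z-Z^*\|\le\|F(Z)\|$. In particular, $Z^*$ lies in a known ball around $W$.

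We accept $Z$ if $\|F(Z)\|\le\delta$. Otherwise the two inequalities give $\langle F(Z),Z-Z^*\rangle>r\|F(Z)\|$ with $r=\delta/(1+2\lambda)^2$. The halfspace $\{Z':\langle F(Z),Z'-Z\rangle\le0\}$ then contains the ball of radius $r$ around $Z^*$, and the ellipsoid method applies. ∎

The algorithm is listed in Tab. 1. Each stage doubles the number of simulated passes, except possibly the last, and every stage uses the same number $m$ of implicit steps.

```
procedure FAST-FORWARD(N, ε)
  L := ⌈log₂(N+1)⌉
  m := least power of two with m ≥ (300·n·L/ε)²
  if W₁ = 0 then return 0
  if N ≤ m then return W_N, computed by N ordinary passes
  δ := ε·(largest absolute entry of W₁)/(2mL)
  Ŵ := W_m, computed by m ordinary passes
  k := m
  while k < N do
    t := min(k, N−k);  λ := t/m
    repeat m times:  Ŵ := J_λ Ŵ, to accuracy δ
    k := k + t
  end while
  return Ŵ
```

Table 1: Fast-forward algorithm for SPA, SPA-I and SPA-II

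## 4 Bound Analysis

**THEOREM 4.1.** *For SPA, SPA-I or SPA-II, any data, any $N\ge1$ and any rational $\varepsilon\in(0,1)$, the algorithm of Tab. 1 returns $\hat W$ with*

$$\|\hat W-W_N\|\le\varepsilon\rho_N .$$

*It uses $O(n^2\varepsilon^{-2}\log^3(N+1))$ implicit steps and runs in time polynomial in the data size, $\log N$ and $1/\varepsilon$.*

*Proof.* Let $s_k=\|W_{k+1}-W_k\|$, which is nonincreasing in $k$. By Lemma 3.1, a stage that starts from $W_k$ and uses exact implicit steps has error at most

$$s_k\sqrt{t^2/m+t}\ \le\ k\,s_k\sqrt{2/m}, \tag{4.4}$$

because $t\le k$ and $m\le k$. The usual rate $s_k=O(k^{-1/2})$ is too weak here. We need the following estimate, whose proof uses the exactness of the update.

**LEMMA 4.1.** *If $k\le N$ is a power of two, then $s_k\le96\,n\rho_N/k$.*

*Proof.* Write $Ap=p-Tp$, and define

$$\Delta(p,q)=\|p-q\|^2-\|Tp-Tq\|^2,\qquad E(p,q)=\langle Ap+Aq,\ p-q\rangle .$$

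We first show that, for all $p,q,r$,

$$E(p,q)+E(q,r)\le E(p,r)+\tfrac n2\big(\Delta(p,q)+\Delta(q,r)+\Delta(p,r)\big). \tag{4.5}$$

Name the three points $p^a$, with $a$ taken modulo 3. Let $p_i^a$ be the image of $p^a$ after $i$ updates, and let $g_i^a=p_{i-1}^a-p_i^a\in\partial f_i(p_i^a)$. Expanding squares gives

$$\Delta(p^a,p^b)=\sum_{i=1}^n\Big(2\langle g_i^a-g_i^b,\ p_i^a-p_i^b\rangle+\|g_i^a-g_i^b\|^2\Big), \tag{4.6}$$

and every term is nonnegative.

For two triples put $[g,p]=\sum_a\langle g^a,p^{a-1}-p^{a+1}\rangle$, so that $[g,g]=0$. Since $Ap^a=\sum_ig_i^a$ and $p^a=p_i^a+\sum_{j\le i}g_j^a$,

$$\sum_aE(p^a,p^{a+1})=\sum_i[g_i,p_i]+\sum_{j<i}[g_i,g_j].$$

The two sums $\sum_a\langle g_i^a,p_i^a-p_i^{a\pm1}\rangle$ are nonnegative by the subgradient inequality. Their difference is $[g_i,p_i]$, and their sum is

$$M_i=\sum_a\langle g_i^a-g_i^{a+1},\ p_i^a-p_i^{a+1}\rangle .$$

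Hence $[g_i,p_i]\le M_i$. Next put $Q_i=\sum_a\|g_i^a-g_i^{a+1}\|^2$. Subtracting the mean from the triple $g_i$ does not change $[g_i,g_j]$, so the Cauchy–Schwarz inequality gives $[g_i,g_j]\le\sqrt{Q_iQ_j/3}\le(Q_i+Q_j)/2$. Therefore

$$\sum_aE(p^a,p^{a+1})\le\tfrac n2\sum_i(2M_i+Q_i).$$

By Eq. (4.6) and the antisymmetry of $E$, this is Eq. (4.5).

Eq. (4.6) also gives $\|Ap-Aq\|^2\le n\Delta(p,q)$. Consequently

$$E(W_j,W_{j+1})=s_j^2+\langle AW_j,AW_{j+1}\rangle\ge s_j^2-\tfrac n2\Delta(W_j,W_{j+1}). \tag{4.7}$$

Now let $k\ge2$ be a power of two with $2k\le N$, and put $H=k/2$. Split the interval $[j,j+H]$ repeatedly in half, apply Eq. (4.5) to every split, and apply Eq. (4.7) to every unit interval. Each dyadic subinterval is used at most twice, so

$$\sum_{i<H}s_{j+i}^2\le E(W_j,W_{j+H})+n\sum_{h=1,2,4,\dots,H}\ \sum_{i<H/h}\Delta(W_{j+ih},W_{j+ih+h}).$$

We average this over $j=k,\dots,k+H-1$. The left side is at least $Hs_{2k}^2$, and $E(W_j,W_{j+H})\le4\rho_Ns_k$. For fixed $h$ and $i$, the sum of the $\Delta$ terms over $j$ telescopes. It is at most $\|W_k-W_{k+h}\|^2$, which is at most $\min(h^2s_k^2,4\rho_N^2)$. Thus

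$$Hs_{2k}^2\le4\rho_Ns_k+n\sum_{h=1,2,4,\dots}\min\!\Big(hs_k^2,\frac{4\rho_N^2}{h}\Big)\le(4+8n)\rho_Ns_k\le12n\rho_Ns_k .$$

If $s_k\le96n\rho_N/k$, this yields $s_{2k}\le96n\rho_N/(2k)$. The cases $k=1,2$ follow from $s_k\le s_0\le\rho_N$, and induction proves the lemma. ∎

We return to the theorem. Every stage starts at a power of two, so Eq. (4.4) is at most $136\,n\rho_N/\sqrt m$. Implicit steps are nonexpansive, so the errors of the at most $L$ stages and of the numerical solutions only add:

$$\|\hat W-W_N\|\le\frac{136\,nL\rho_N}{\sqrt m}+mL\delta\le\frac{\varepsilon\rho_N}2+\frac{\varepsilon\|W_1\|}2\le\varepsilon\rho_N .$$

There are at most $mL$ implicit steps. We compute each one by Lemma 3.2 to accuracy $\delta/2$ and round it to a fixed grid within a further $\delta/2$. This keeps all bit lengths polynomial. ∎

We next treat the limit of training. On inseparable data the weights keep moving within each pass, and $W_\infty$ is the limit of the end-of-pass weights.

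**THEOREM 4.2.** *For SPA, SPA-I or SPA-II and any data, the limit $W_\infty$ exists. A matrix $\hat W$ with $\|\hat W-W_\infty\|\le\varepsilon\|W_\infty\|$ can be computed in time polynomial in the data size and $1/\varepsilon$.*

*Proof.* Consider one update $W\to W'$ and put $\bar\tau=\sum_v\tau_v$. The support classes end with margin at most 1, so

$$\|W'\|^2-\|W\|^2=2\langle W',W'-W\rangle-\|W'-W\|^2\le2\bar\tau-\bar\tau^2\|\mathbf x_i\|^2\le\|\mathbf x_i\|^{-2}.$$

Hence $\rho_N^2\le N\sum_i\|\mathbf x_i\|^{-2}$. For $N$ a power of two, Lemma 4.1 gives

$$s_N\le96\,n\Big(\frac1N\sum_i\|\mathbf x_i\|^{-2}\Big)^{1/2}. \tag{4.8}$$

Fixing the active constraints of all $n$ updates defines a closed polyhedron on which $T$ is affine. These polyhedra cover the space, and each polyhedron and its affine map have descriptions of polynomial length.

On one polyhedron, the minimum of the largest absolute entry of $TW-W$ is the value of a linear program. It is therefore either zero or at least $2^{-\mathrm{poly}}$. If it is zero, we apply Hoffman's bound: the distance to the solution set of a feasible rational linear system is at most $2^{\mathrm{poly}}$ times the largest violation [8, Chapter 10]. So there is a number $\Gamma=2^{\mathrm{poly}}$, computable from the data size, such that

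$$\|TW-W\|\le1/\Gamma\ \Longrightarrow\ W\text{ is within }\Gamma\|TW-W\|\text{ of a fixed point of }T .$$

Once $s_N\le1/\Gamma$, all later iterates stay within $\Gamma s_N$ of one fixed point. By Eq. (4.8) the sequence is Cauchy, and $\|W_N-W_\infty\|\le2\Gamma s_N$. Since $W_\infty$ is a fixed point, $\|W_k-W_\infty\|\le\|W_\infty\|$ for all $k$. Thus $\|W_1\|\le\rho_N\le2\|W_\infty\|$.

If $W_1=0$, the limit is $0$. Otherwise Eq. (4.8) provides a power of two $N$, of polynomial bit length, with $s_N\le1/\Gamma$ and $2\Gamma s_N\le\varepsilon\|W_1\|/4$. We apply Theorem 4.1 with this $N$ and accuracy $\varepsilon/4$. Each of the two errors is at most $\varepsilon\|W_\infty\|/2$. ∎

## 5 Hardness Results

### 5.1 The relaxed update

For two classes PA coincides with SPA, so Theorems 4.1 and 4.2 apply to it. With three classes, the choice of a single rival turns a small difference of scores into a large difference of weights. We use this to run a circuit. The main difficulty is that on separable data the updates die out, and the answer must survive this.

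**THEOREM 5.1.** *For every language in PSPACE, one can map each word in polynomial time to a separable three-class training list with $1\le\|\mathbf x_i\|\le2$, a unit test input $\mathbf g$, and an integer $N_0$, with the following property. Let PA break ties arbitrarily, and let $N_0\le N\le\infty$. Then every $\hat W$ with*

$$\|\hat W-W_N\|\le10^{-15}\rho_N$$

*assigns $\mathbf g$ to class 2 if the word is in the language, and to class 3 otherwise.*

*Proof.* **The circuit.** Encode the configurations of a polynomial-space machine so that the initial one is $0^q$ and the halting ones are fixed. This gives a circuit $\Phi:\{0,1\}^q\to\{0,1\}^q$ such that the first bit of $\Phi^k(0^q)$ is the answer for all $k\ge2^q$.

We arrange the computation as a list of *cells*, evaluated in order once per pass.

- The first $q$ gates copy the output cells of $\Phi$. Those cells come later in the list and hold the result of the previous pass.
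- The remaining gates copy an earlier cell or take the NOR of earlier cells.
- The list ends with a chain of copy gates, called *probes*, which repeat the first output bit.
- Each gate is preceded by its own constant cell, which is always true.

By inserting copies, we ensure that each cell is read by at most two gates. We choose the length of the chain so that the probes are a quarter of all $M$ cells.

Give cell $i$ the value $b_i=1$ if it is true, $-1$ if it is false, and $0$ if it has not yet been written. A copy gate has the *vote* $2b_i-b_{\rm const}$, and a NOR gate has the vote $-b_i-b_{i'}-b_{\rm const}$. Unwritten cells are read only by the first $q$ gates in the first pass, and there they count as false. Each vote is thus a nonzero integer, positive exactly when the gate is true. We write the vote of gate $j$ as $\sum_ia_{ji}b_i$, where $\sum_i|a_{ji}|=3$ and $|a_{ji}|\le2$.

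**The data.** Put $n=102M$ and

$$\eta=10^{-3},\quad\zeta=10^{-6},\quad\beta=10^{-11},\quad\theta=10^{-15},\quad\gamma=\frac{\theta^3}{2^qn}.$$

All features named below are distinct coordinate vectors. Cell $j$ has a feature $\mathbf e_j$ and a *block* of 17 examples:

- sixteen examples with input $\mathbf e_j$ and labels $1,2,3,1,2,3,\dots,1$;
- one writing example, which is $(\mathbf e_j,2)$ for a constant cell and $(-\mathbf e_j+\eta\sum_ia_{ji}\mathbf e_i,\ 1)$ for a gate.

The writing input of each probe has the additional term $-\beta\gamma\,\mathbf g$.

We make six copies of this list, one for each permutation $\sigma$ of the classes. Copy $\sigma$ has its own features $\mathbf e_j^\sigma$ and $\mathbf g^\sigma$, and it replaces each label $y$ by $\sigma(y)$. We then add $\gamma\mathbf f_y$ to every input whose final label is $y$. The three features $\mathbf f_y$ are shared by all copies. The six versions of each example are presented consecutively, and we call them a *sextet*. This gives $n$ examples. The test input is the feature $\mathbf g$ of the identity copy.

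Let $\mathbf c_y\in\mathbb R^3$ be the $y$-th unit vector minus $(\frac13,\frac13,\frac13)$. Update (2.2) adds $\tau(\mathbf c_y-\mathbf c_v)\mathbf x^\top$ to $W$, so every column of $W$ sums to zero. The matrix whose only nonzero columns are $\mathbf c_y/\gamma$ at $\mathbf f_y$ is a separator of norm $\sqrt2/\gamma$. Therefore

$$\rho_\infty\le2\sqrt2/\gamma. \tag{5.9}$$

**One pass.** Define the *remaining margin*

$$\mu(W)=1-\frac\gamma2\sum_y\langle W\mathbf f_y,\mathbf c_y\rangle .$$

It starts at 1, and an update with stepsize $\tau$ lowers it by exactly $\gamma^2\tau/2$. Within a pass, $\mu$ denotes its value at the start of that pass.

For an example $(\mathbf x,y)$, let $\mathbf a$ be the part of $\mathbf x$ on the cell features, and define the *disturbance* $\mathbf r$ by

$$W\mathbf x=W\mathbf a+(1-\mu)\mathbf c_y+\mathbf r .$$

The rival $v\ne y$ maximizes $(W\mathbf a+\mathbf r)_v$, and the loss is $[\mu-\langle\mathbf c_y-\mathbf c_v,W\mathbf a+\mathbf r\rangle]_+$. The *state* of cell $j$ is the column $\omega_j=W\mathbf e_j$. In copy $\sigma$ we read all classes through $\sigma$.

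**LEMMA 5.1.** *As long as $\|\mathbf r\|\le\zeta\mu$ in every round, the following hold.*

1. *Every stepsize lies in $[\mu/3,\,3\mu/2]$.*
2. *Outside its own block, a cell is within $\mu/50$ of $\mu\mathbf c_2$, $\mu\mathbf c_3$ or $0$, according as it is true, false or unwritten.*
3. *At the writing example of a gate, the rival is class 2 if the gate is true and class 3 if it is false. From the second pass on, the six rivals in each sextet correspond under relabeling.*

*Proof.* We use induction over the rounds. Consider a round with cell part $\mathbf e_j$, label $y$, rival $v$ and positive loss. Up to an error of norm $2\zeta\mu$, it projects $\omega_j$ onto the line $\langle\mathbf c_y-\mathbf c_v,\omega\rangle=\mu$ in the sum-zero plane. This projection sends $\mu\mathbf c_v$ to $\mu\mathbf c_y$. It sends $0$ to a point at distance $\mu/\sqrt6$ from $\mu\mathbf c_y$.

In the first round of a block, a cell near $\mu\mathbf c_v$ has rival $v$, and its stepsize is within $0.02\mu$ of $\mu$. An unwritten cell may have either rival, and its stepsize is within $0.02\mu$ of $\mu/2$. In both cases the cell ends within $0.43\mu$ of $\mu\mathbf c_1$.

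Suppose a cell is within $0.44\mu$ of $\mu\mathbf c_v$ and the label is $y\ne v$. The rival is then $v$, since $\sqrt2(0.44+\zeta)<1$, and the stepsize lies in $[0.68\mu,1.32\mu]$. So in each of the next fifteen rounds the rival is the previous label. The deviation from the ideal state is projected onto fifteen lines, and consecutive lines meet at $60^\circ$. After these rounds,

$$\|\omega_j-\mu\mathbf c_1\|\le(0.43\cdot2^{-14}+30\zeta)\mu<10^{-4}\mu .$$

The writing example of a constant cell is one more round of this kind, and it leaves the cell within $0.003\mu$ of $\mu\mathbf c_2$.

At the writing example of a gate, the score of class 2 minus that of class 3 equals $\eta\mu$ times the vote, up to an error of at most

$$\sqrt2\,\big(10^{-4}+3\eta/50+\zeta\big)\mu<\eta\mu .$$

The rival $v$ is therefore the one stated in item 3. The states read have norm at most $0.84\mu$, so the loss is within $0.0038\mu$ of $2\mu$ and $|\tau-\mu|\le0.002\mu$. The new state $\omega_j-\tau(\mathbf c_1-\mathbf c_v)$ is within $0.003\mu$ of $\mu\mathbf c_v$.

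Until its next block, or before its first one, a cell is read at most twice. Each reading moves it by at most $2\sqrt2\,\eta\tau<0.005\mu$. From one pass to the next, $\mu$ is multiplied by a factor in $[1-n\gamma^2,1]$. These changes keep the deviation below $\mu/50$. Finally, the only rivals left undetermined were those of unwritten cells, which occur only in the first pass. ∎

**The disturbance stays small.** We show by induction over the rounds that $\|\mathbf r\|\le\zeta\mu$ in every pass that starts with $\mu\ge\theta$. Assume this for all earlier rounds. By Lemma 5.1, $\mu(W)$ is still positive, so the stepsizes so far total at most $2/\gamma^2$. Each sextet contributes at least $2\theta$ to this total. Hence at most $1/(\theta\gamma^2)$ sextets have been completed.

A permutation $\pi$ acts orthogonally on matrices by sending class $y$ to $\pi(y)$, copy $\sigma$ to copy $\pi\sigma$, and $\mathbf f_y$ to $\mathbf f_{\pi(y)}$. Let $\bar W$ be the average of $W$ under this action. It is the invariant matrix nearest to $W$. Its column at $\mathbf f_y$ sums to zero and is symmetric in the other two classes, so it is a multiple of $\mathbf c_y$, with the same factor for each $y$. Since $\mu(\bar W)=\mu(W)$,

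$$\gamma\bar W\mathbf f_y=(1-\mu(W))\,\mathbf c_y. \tag{5.10}$$

Consider a sextet after the first pass. Its six updates are projections onto hyperplanes $\langle B_\sigma,W\rangle=1$, and by item 3 the action permutes the normals $B_\sigma$. They have a common squared norm $\nu\in[2,2.25]$. Each has inner product $\gamma^2$ with one of the others and is orthogonal to the remaining four. The simultaneous update

$$W\mapsto W+\nu^{-1}\sum_\sigma\big(1-\langle B_\sigma,W\rangle\big)B_\sigma$$

is therefore nonexpansive and maps invariant matrices to invariant matrices. It does not increase $\|W-\bar W\|$. Each actual stepsize differs from its simultaneous counterpart by at most $\gamma^2$, so a sextet increases $\|W-\bar W\|$ by at most $9\gamma^2$.

The updates of any one pass, including the first, have total length at most $3n$. Thus at the end of each of these passes

$$\|W-\bar W\|\le3n+9/\theta. \tag{5.11}$$

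Moreover $\|\beta\gamma W\mathbf g^\sigma\|\le\sqrt2\,\beta^2\gamma^2\cdot2/\gamma^2\le3\beta^2$. Together with Eqs. (5.10) and (5.11), this gives

$$\|\mathbf r\|\le\gamma(6n+9/\theta)+3\beta^2\le10\theta^2+3\beta^2<\zeta\theta\le\zeta\mu ,$$

which completes the induction.

**The answer is permanent.** Let $W^\circ$ be the first end-of-pass matrix with $\mu(W^\circ)<\theta$. It is reached within $N_0=\lceil1/(\theta\gamma^2)\rceil$ passes, and the stepsizes up to then total more than $2(1-\theta)/\gamma^2$.

The writing examples of the probes in the identity copy are $1/408$ of the list. By item 1, they receive at least $1/1836$ of this total. Each of them adds $\beta\gamma\tau(\mathbf c_v-\mathbf c_1)$ to $W\mathbf g$. The rival $v$ is the class of the correct answer except in the first $2^q$ passes, whose stepsizes total at most $1.5\cdot2^qn$. Hence in $W^\circ\mathbf g$ the correct class leads both others by at least $\beta/(1000\gamma)=10\theta/\gamma$.

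Define $U$ from $W^\circ$ by setting the cell columns to zero, keeping the columns at the $\mathbf g^\sigma$, and setting $U\mathbf f_y=(1+\theta)\mathbf c_y/\gamma$. All margins of $U$ are at least $1+\theta-3\sqrt2\beta^2\ge1$, so $U$ is a separator. The cell columns of $W^\circ$ have total norm at most $n$, so Eqs. (5.10) and (5.11) give

$$\|W^\circ-U\|\le2\sqrt2\,\theta/\gamma+(3n+9/\theta)+n\le3\theta/\gamma .$$

PA never increases its distance to $U$. Whatever happens to the circuit afterwards, every later iterate and the limit give the correct class a lead of at least $(10-3\sqrt2)\theta/\gamma>5\theta/\gamma$ on $\mathbf g$. By Eq. (5.9), a perturbation of norm $\theta\rho_N$ changes a lead by at most $4\theta/\gamma$. ∎

The same proof covers PA-I with $C\ge3$. Its cap on the stepsize is inactive until $W^\circ$ is reached, and shortened steps do not increase the distance to a separator either.

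### 5.2 High accuracy for the exact update

**THEOREM 5.2.** *Unless P = NP, no algorithm approximates $W_N$ for SPA within $\varepsilon\rho_N$ in time polynomial in the data size, $\log N$ and $\log(1/\varepsilon)$. This holds already for $K=2$.*

*Proof.* Put $\mathbf w=\mathbf w_1-\mathbf w_2$ and $\mathbf z=\mathbf w-\mathbf 1$, where $\mathbf 1$ is the all-ones vector. We view the coordinates of $\mathbf z$ as registers, each starting at $-1$. Two operations are available.

- The example $(\mathbf e_j,1)$ replaces $z_j$ by $[z_j]_+$.
- If $\mathbf b\cdot\mathbf 1\ne0$ and $\mathbf x=\mathbf b/(\mathbf b\cdot\mathbf 1)$, the pair of examples $(\mathbf x,2),(\mathbf x,1)$ moves $\mathbf w$ along $\mathbf x$ and ends with $\mathbf w\cdot\mathbf x=1$. It thus projects $\mathbf z$ onto the hyperplane $\mathbf b\cdot\mathbf z=0$.

Taking $\mathbf b=\mathbf e_j$ erases register $j$. Taking $\mathbf b=\mathbf e_i+\mathbf e_j$ replaces $(z_i,z_j)$ by $\frac12(z_i-z_j,\ z_j-z_i)$. With erased registers at hand, we can therefore halve, duplicate, negate and subtract values, up to known powers of two. Halving the other registers after each gate keeps all values on a common scale. So any circuit of subtractions and positive parts can be evaluated with polynomially many examples, and its output appears multiplied by $2^{-e}$ for a polynomially bounded $e$.

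Take a CNF formula in $q\ge4$ variables. For real $s$, let $\psi_1=2s-1$ and $\psi_{i+1}=1-2|\psi_i|$. Give the two literals of variable $i$ the values $\pm\psi_i$, and put

$$\phi(s)=\Big[\min_{\text{clauses}}\ \max_{\text{literals}}\ (\text{value of the literal})\Big]_+ .$$

If the formula is unsatisfiable, $\phi$ vanishes identically. Every sign pattern of $(\psi_1,\dots,\psi_q)$ occurs on a dyadic subinterval of $[0,1]$ of length $2^{-q}$, and on its middle half all $|\psi_i|\ge2^{-q-1}$. So if the formula is satisfiable, $\phi\ge2^{-q-1}$ on such a middle half. For $u>0$, the function $(u,t)\mapsto u\,\phi(t/u)$ has a polynomial-size circuit of subtractions and positive parts.

Let $\alpha=2^{-q}$. Registers 1, 2 and 3 persist between passes, and one pass does the following.

1. Erase all other registers.
2. Project with $\mathbf b=\mathbf e_4+\alpha\mathbf e_1$ and with $\mathbf b=\mathbf e_5+2\alpha\mathbf e_2$. This divides $z_1$ by $1+\alpha^2$ and $z_2$ by $1+4\alpha^2$, and leaves $z_4=-\alpha z_1$ and $z_5=-2\alpha z_2$.
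3. Compute $z_o=2^{-e}z_4\,\phi(z_5/z_4)$ in a further register $o$.
4. Project with $\mathbf b=\mathbf e_o+\alpha\mathbf e_3$. This replaces $z_3$ by $(z_3-\alpha z_o)/(1+\alpha^2)$.

In pass $k$ the argument of $\phi$ is $2r^k$, where $r=(1+\alpha^2)/(1+4\alpha^2)$ and $\alpha^2\le1-r\le3\alpha^2$. Within $N=(q+3)4^q$ passes, it falls from above 1 to below $2^{-q-2}$ in decrements of at most $2^{-q-1}$. It therefore visits every middle half. Throughout, $(1+\alpha^2)^{-k}\ge\exp(-q-3)$.

The difference $z_1-z_3$ starts at zero. Each pass adds $\alpha z_o\ge0$ to it and divides it by $1+\alpha^2$. After $N$ passes it is zero if the formula is unsatisfiable, and at least $2^{-\mathrm{poly}}$ otherwise. Since $\mathbf z=0$ is a fixed point of a pass, $\rho_N\le2\sqrt D$. An accuracy of $\varepsilon=2^{-\mathrm{poly}}$ thus decides satisfiability. ∎

## 6 Related Work

The closest work is that of Chatziafratis, Roughgarden and Wang [4], who showed that online gradient descent can encode polynomial-space computations. The idea of evaluating an iterated circuit once per pass comes from there, and from the earlier work of Adler, Papadimitriou and Rubinstein on the simplex method [9]. Those results concern fine details of a trajectory. Theorem 5.1 concerns the limit of a convergent learner on separable data, at constant relative accuracy. This requires the shrinking margin, the symmetrization over labels and the nearby separator used in our proof.

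SPA is an instance of cyclic projection. For linear subspaces, the limit is the nearest point of the intersection [10], and in finite dimension repeated squaring skips passes. Neither fact extends to polyhedra. For separable classification, Evron et al. [3] proved that the norm of the limit is at most twice the minimum, and gave a convergence rate that is polynomial in the inverse margin. For sets that do not intersect, the limit cycles admit no variational characterization in general [11]. We know of no earlier polynomial-time approximation of the limit selected by the iteration, even for halfspaces.

Our algorithm combines the implicit steps of [5] with the ellipsoid method for fixed points [6]. Its doubling schedule is modeled on the $1/t$ decay of speed in convex gradient flows [12]. For cyclic projections, a $1/k$ decay is known for subspaces [13], and [14] gives $o(k^{-1/2})$ for intersecting convex sets. Lemma 4.1 is the nonlinear version that we need. It serves only as a tool here, and we prove it to keep the paper self-contained.

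## 7 Conclusion

Solving the multiclass update exactly changes the complexity of training as a whole. With all support classes, the outcome of any number of passes, and their limit, can be approximated in polynomial time. With one rival class, the same task is PSPACE-hard as soon as there are three classes.

These are worst-case results for a fixed order of the examples. The polynomial in Theorem 4.1 is large, and we do not propose Tab. 1 as a substitute for a few dozen ordinary passes. We leave open whether the implicit steps have a practical solver that uses the support classes directly, and whether training can be fast-forwarded when the data are reshuffled in each pass.
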